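# The Square-Root Cost of Redundant Width under Log-Concave Priors in Quadratic Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the cost of redundant neurons can a better convex regularizer remove? We study Bayesian quadratic networks with Gaussian inputs and noise, matched likelihood temperature, width $m\ge d+1$, and $n\ge C_0d^4$ samples. Consider all log-concave weight priors invariant under neuron permutations, neuron sign changes, and input rotations. The smallest worst-case prediction risk they attain over teachers of rank at most $r$ is of order $\sigma^2\sqrt m\,(rd)^{3/4}/n$. This holds for both the posterior mean and a posterior draw, with universal constants and no upper limit on width. The lower bound needs only the zero teacher and one weak teacher. A group-lasso prior tuned to $r$ attains it. For comparison, optimally tuned weight decay leaves a cost linear in width: at a fixed teacher of rank $r<d$, its limiting risk coefficient grows by $\sigma^2(\sqrt{rd}-r)$ per neuron, up to a width-independent remainder. A prior that prunes neurons, and is not log-concave, attains $O(\sigma^2rd/n)$. In fixed dimension, the $\sqrt m$ lower bound holds without rotation invariance.

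## 1 Introduction

A quadratic network with weights $W\in\mathbb R^{d\times m}$ predicts through the positive semidefinite (PSD) matrix $WW^\top$. Anonymous (2026) shows that a Gaussian prior pays for width even after this function class has stopped growing. For a rank-$r$ teacher and $m\ge d+1$, every further neuron adds $\sigma^2(d-r)/(2n)$ to the leading posterior-mean risk. That paper also proves that a small added weight decay helps. We ask how far this improvement can go if weight decay is replaced by any convex penalty with the symmetries of the problem.

The answer is a square-root law. Let $\mathcal C_{\rm rot}$ be the log-concave priors invariant under neuron permutations, neuron sign changes, and input rotations. At matched temperature, for $1\le r\le d<m$ and $n\ge C_0d^4$,

$$\inf_{\Pi\in\mathcal C_{\rm rot}}\ \sup_{A_*\succeq0,\ \operatorname{rank}A_*\le r}\mathbb E R_{\rm mean}\ \asymp\ \frac{\sigma^2}{n}\sqrt m\,(rd)^{3/4}.\tag{1}$$

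The prior may depend on $n,d,m,r,\sigma$. Within this class, the width exponent can be lowered from $1$ to $1/2$ and no further.

**Why the Gaussian boundary law is not enough.** The Gaussian analysis uses the Wishart density of $WW^\top$. A general convex penalty gives no such formula. It may couple the neurons, and the law it induces on $WW^\top$ need not be log-concave. The group lasso, for example, charges one neuron the square root of the eigenvalue it represents. A lower bound must allow for this concave behavior.

**The square-root law and its consequences.** To predict well at the zero teacher, a prior must make typical neurons small. Log-concavity then makes it expensive to create $r$ large directions (Proposition 3.2). These two constraints give the lower bound in Equation (1), and the group lasso balances them (Theorem 3.1). Propositions 4.1 and 4.2 place the result between weight decay and pruning.

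| Learner | Mean risk times $n/\sigma^2$ | Scope, with $m>d$ |
|---|---|---|
| Gaussian, no added decay (Anonymous, 2026) | $(m-r)(d-r)/2+O(d^2)$ | fixed teacher, $n\to\infty$ |
| Gaussian, best added decay | $(m-r)(\sqrt{rd}-r)+O(d^2)$ | fixed teacher, $n\to\infty$ |
| Best prior in $\mathcal C_{\rm rot}$ | $\asymp\sqrt m\,(rd)^{3/4}$ | worst case, $n\ge C_0d^4$ |
| Pruning prior | $O(rd)$ | worst case, $n\ge C_0d^4$ |

**What this adds to earlier work.** The closest result is the Gaussian law of Anonymous (2026), whose model and weak teachers we use. The conflict between shrinking null directions and preserving signals is known from sparse estimation. Castillo et al. (2015) show that it makes the Bayesian lasso posterior suboptimal, and Bhattacharya et al. (2016) treat other shrinkage priors. Those results concern particular families of priors on a linear parameter. Coulson & Wells (2026) study minimaxity of network-induced priors in a normal location model. Erba et al. (2025) and Girardin et al. (2026) study width for regularized empirical risk minimizers. Equation (1) optimizes a posterior's risk over a whole class of weight priors and determines its joint dependence on width, dimension, and rank.

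The passage from small prior mass to small posterior mass is standard (see Castillo, 2008), as is the group-lasso prior (Kyung et al., 2010). Our geometric inputs are the inequality of Paouris (2006) and the slicing theorem of Klartag & Lehec (2025). The volume step in Proposition 3.2 adapts the idea behind Paouris's bound for centroid bodies.

## 2 Model and Prediction Risk

We observe $n$ independent pairs with

$$y_i=\langle X_i,A_*\rangle+\epsilon_i,\qquad X_i=\frac{x_ix_i^\top-I_d}{\sqrt2},\qquad x_i\sim\mathcal N(0,I_d),\quad\epsilon_i\sim\mathcal N(0,\sigma^2).$$

Inputs and noise are independent, $\sigma>0$, and $A_*\succeq0$. The neurons $w_1,\dots,w_m$ are the columns of $W$, and $A=WW^\top$. A prior $\Pi$ gives the posterior

$$\nu(dW)\propto\exp\Big\{-\frac1{2\sigma^2}\sum_i(y_i-\langle X_i,A\rangle)^2\Big\}\,\Pi(dW).$$

Unmarked norms are Euclidean or Frobenius, and $\|\cdot\|_1$ is the trace norm. Since $\mathbb E\langle X_i,H\rangle^2=\|H\|^2$ for symmetric $H$, the two excess prediction risks are

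$$R_{\rm mean}=\|\mathbb E_\nu A-A_*\|^2\ \le\ R_G=\mathbb E_\nu\|A-A_*\|^2.$$

An unmarked expectation of a risk averages over training data.

Let $\mathcal C$ contain the probability measures with a log-concave density that are invariant under permutations of the neurons and under each change $w_j\mapsto-w_j$. Let $\mathcal C_{\rm rot}\subset\mathcal C$ contain those also invariant under $W\mapsto OW$ for $O\in\mathrm O(d)$. The smaller class includes weight decay, the group lasso, Schatten-norm penalties, the corresponding norm constraints, and their combinations.

Throughout, $1\le r\le d<m$, $h=d-r$, and $P=\operatorname{diag}(I_r,0_h)$. Matrix blocks refer to this splitting, with empty blocks omitted. Put

$$\mathcal R=\sqrt m\,(rd)^{3/4},\qquad t=\sqrt{\mathcal R/r},\qquad\lambda=t^{3/2}.$$

We repeatedly use

$$t^8=m^2d^3/r,\qquad t^2\ge\sqrt{md}\ge d,\qquad rd\le\mathcal R\le dm.\tag{2}$$

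Positive constants $c,C$ may change between lines. They are universal unless a subscript indicates a dependence.

## 3 A Square-Root Law for Prediction Risk

**Theorem 3.1 (optimal log-concave regularization).** *There are universal constants $c,C,C_0>0$ such that the following hold for $1\le r\le d<m$ and $n\ge C_0d^4$.*

*(a) For every $\Pi\in\mathcal C_{\rm rot}$, at least one of the teachers $A_*=0$ and $A_*=\sigma tP/\sqrt n$ has*
$$\mathbb ER_{\rm mean}\ge c\,\sigma^2\mathcal R/n.$$

*(b) For the prior with density proportional to $\exp\{-\lambda n^{1/4}\sigma^{-1/2}\sum_j\|w_j\|\}$, every PSD teacher of rank at most $r$ has*
$$\mathbb ER_G\le C\,\sigma^2\mathcal R/n.$$

Part (b) needs no upper or lower bound on the teacher's nonzero eigenvalues. Part (a) rests on the following tail inequality. By symmetry, each $\Pi\in\mathcal C_{\rm rot}$ has covariance $s^2I_{dm}$ for some $s>0$.

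**Proposition 3.2 (prior cost of $r$ large directions).** *For each $L\ge1$ there are $C_L,c_L>0$ such that, for $\Pi\in\mathcal C_{\rm rot}$, $1\le r\le d<m$, and $\xi\ge C_Lms^2$,*

$$\Pi\big\{\operatorname{tr}A_{11}\ge r\xi/4,\ \|A_{11}\|\le L\sqrt r\,\xi\big\}\le\exp\big(-c_L\,r\sqrt{d\xi}/s\big).$$

Paouris's inequality alone gives an exponent of order $\sqrt{r\xi}/s$. The further factor $\sqrt{rd}$ comes from rotations. If one configuration with $r$ large directions is cheap, then so is the convex hull of its orbit, and that hull has too much volume.

**Mechanism and proof.** The prior mean of $A$ is $ms^2I_d$. This background costs about $dm^2s^4$ at the zero teacher, in units where $\sigma^2/n=1$. A teacher with $r$ eigenvalues equal to $\xi$ offers a log-likelihood gain of order $r\xi^2$. It is missed when that gain is below the prior cost $r\sqrt{d\xi}/s$. Equating

$$dm^2s^4=r\xi^2=r\sqrt{d\xi}/s$$

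gives $\xi=t$ and the common value $\mathcal R$. Appendix B makes this argument rigorous for the posterior mean.

**From the balance to a uniform upper bound.** A direct prior-mass bound would deteriorate as the teacher grows. Appendix C instead compares neighborhoods of the same teacher. Rotating two neurons into each other preserves $A$, and the group lasso favors angles at which they are orthogonal. Near a low-rank teacher, few neurons can therefore be large. A change of variables controls those neurons, and the others are integrated one at a time.

## 4 Calibrating the Cost of Convexity

Fix a teacher of rank $1\le r<d$. Let $F(u)$ be the limit of $n\mathbb ER_{\rm mean}$ for a fixed Gaussian prior when $(2u/\sqrt n)\|W\|^2$ is added to the mean squared training loss. Anonymous (2026, Corollary 3.2) shows that $F$ is minimized at a positive $u$. We determine the minimum up to a term independent of width.

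**Proposition 4.1 (the best weight decay).** *At matched temperature, with $m>d$ and $q=dr-r(r-1)/2$,*

$$q\ \le\ \min_{u\ge0}\frac{F(u)}{\sigma^2}-(m-r)(\sqrt{rd}-r)\ \le\ \frac{d(d+1)}2.$$

The unregularized slope is $(d+r)/2-r$. Tuning replaces the arithmetic mean of $d$ and $r$ by their geometric mean, so the cost remains linear. The proof is in Appendix D.

**Proposition 4.2 (pruning).** *Choose $r+1$ neurons uniformly at random and set the others to zero. Give the chosen neurons independent densities proportional to $\exp\{-d^{3/4}n^{1/4}\sigma^{-1/2}\|w\|\}$. For $1\le r\le d<m$ and $n\ge C_0d^4$, every PSD teacher of rank at most $r$ has $\mathbb ER_G\le C\sigma^2rd/n$.*

This prior has all three symmetries. The price of log-concavity is therefore at least a factor of order $(m^2/rd)^{1/4}$. Even at $m=d+1$, that factor diverges as $d/r\to\infty$.

## 5 Beyond Rotation Invariance

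Entrywise Laplace priors and anisotropic Gaussian priors belong to $\mathcal C$ but generally not to $\mathcal C_{\rm rot}$. They cannot improve the width exponent.

**Theorem 5.1 (fixed dimension).** *For each $d$ there is $c_d>0$ with the following property. If $m>d$, $n\ge C_0d^4$, and $\Pi\in\mathcal C$, then some PSD teacher of rank at most one has*
$$\mathbb ER_{\rm mean}\ge c_d\,\sigma^2\sqrt m/n.$$

The proof is in Appendix E. The remaining symmetries ensure that the network has $m$ distinct neurons. Without permutation symmetry, a convex constraint could switch most neurons off. Without sign symmetry, it could force them all to be equal.

## 6 Discussion and Limitations

Convex regularization can remove much of the Gaussian width cost, but under the stated symmetries a square-root cost remains. Weak teachers enforce this limit: a prior that suppresses the background further must miss them.

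The results concern matched temperature, Gaussian inputs and noise, and $m>d$. The lower bounds are worst-case statements and do not apply to every fixed teacher. They also do not cover hierarchical mixtures or priors selected from the data. The attaining prior uses $r$ and $\sigma$, and the condition $n\ge C_0d^4$ has not been optimized. The sharp dependence on $d$ and $r$ without rotation invariance remains open.

## A Scaling and Preliminary Estimates

Multiply $W$ by $(\sqrt n/\sigma)^{1/2}$ and write $\Theta=\sqrt nA_*/\sigma$. Risks are then measured in units of $\sigma^2/n$. With $\Delta=A-\Theta$, the log-likelihood ratio against the teacher is

$$\ell(A)=\langle Z,\Delta\rangle-\tfrac12\langle\Delta,\mathcal I\Delta\rangle,\qquad Z=\frac1{\sigma\sqrt n}\sum_i\epsilon_iX_i,\qquad\mathcal IH=\frac1n\sum_i\langle X_i,H\rangle X_i.$$

Thus $\nu\propto e^\ell\,\Pi$. For any event $\mathcal G$ of the data, $\mathbb E[e^{\ell(A)}\mathbf 1_{\mathcal G}]=\mathbb P_A(\mathcal G)$, where $\mathbb P_A$ is the data law under teacher $A$.

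### A.1 Design and evidence

Define

$$\kappa=\max\Big\{1,\ \|\mathcal I\|_{\rm op},\ \|\mathcal I^{-1}\|_{\rm op},\ \frac{\|Z\|_{\rm op}}{\sqrt d},\ \frac{|\operatorname{tr}Z|}{\sqrt d},\ \frac{|\operatorname{tr}Z_{22}|}{\sqrt d}\Big\}.$$

**Lemma A.1.** *If $n\ge C_0d^4$, then $\mathbb E\kappa^{20}\le C$. In particular, $\mathbb P(\kappa>\kappa_0)\le1/8$ for a universal $\kappa_0$.*

*Proof.* The $L^{20}$ norm of $\|X_i\|^2$ is at most $Cd^2$. The Marcinkiewicz–Zygmund inequality in Hilbert–Schmidt norm bounds the $L^{20}$ norm of $\|\mathcal I-I\|_{\rm op}$ by $Cd^2/\sqrt n$.

For $H\ne0$, the inequality of Carbery & Wright (2001) for quadratic Gaussian polynomials gives $\mathbb P(|\langle X_i,H\rangle|\le z\|H\|)\le C\sqrt z$. For isotropic covariates with this small-ball bound, Mourtada (2022, Theorem 4) gives $\mathbb P(\lambda_{\min}(\mathcal I)\le z)\le(Cz)^{cn}$ for $0<z<1$, provided $n$ exceeds a constant times the covariate dimension. This controls $\mathcal I^{-1}$.

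Given the design, $Z$ is centered Gaussian with covariance $\mathcal I$. A net of the unit sphere bounds the conditional $L^{20}$ norm of $\|Z\|_{\rm op}$ by $C\sqrt{d\|\mathcal I\|_{\rm op}}$. Each trace has conditional variance at most $d\|\mathcal I\|_{\rm op}$. ∎

**Lemma A.2.** *For any probability measure $\Pi'$ on weights, with probability at least $3/4$,*
$$\int e^\ell d\Pi'\ge\exp\{-4-2\mathbb E_{\Pi'}\|A-\Theta\|^2\}.$$

*Proof.* Call the integral $J$. Since $\mathbb EJ=1$, we have $\mathbb E(\log J)_+\le1$. Jensen's inequality gives $\mathbb E\log J\ge-\frac12\mathbb E_{\Pi'}\|A-\Theta\|^2$. Apply Markov's inequality to $(\log J)_-$. ∎

### A.2 Log-concave measures

Linear images and conditioning on convex sets preserve log-concavity. We use four further facts about a log-concave vector $Y\in\mathbb R^N$.

- **(F1)** For $p\ge2$, the $L^p$ norm of any seminorm of $Y$ is at most $Cp$ times its $L^2$ norm (Borell, 1974).
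- **(F2)** For $p\ge1$, Paouris's inequality states (Adamczak et al., 2014, Theorem 2)
$$(\mathbb E\|Y\|^p)^{1/p}\le C\Big(\mathbb E\|Y\|+\sup_{\|v\|=1}(\mathbb E|\langle v,Y\rangle|^p)^{1/p}\Big).$$
- **(F3)** If $Y$ has an even density $f$ and covariance $s^2I$, then $(2\pi e)^{-N/2}\le s^Nf(0)\le C^N$ (Klartag & Lehec, 2025, Equations (5)–(6)). As $f\le f(0)$, it follows that $\mathbb P(\|Y\|\le\delta s\sqrt N)\le(C\delta)^N$.
- **(F4)** If $Y$ is rotation invariant, then $\mathbb E\|Y\|^4\le(1+5/N)(\mathbb E\|Y\|^2)^2$.

For (F4), Borell (1973) shows that $p\mapsto\Gamma(p)^{-1}\int_0^\infty z^{p-1}g(z)\,dz$ is log-concave when $g$ is. Evaluating at $N,N+2,N+4$ bounds the moment ratio by $(N+2)(N+3)/(N(N+1))$.

For $\Pi\in\mathcal C_{\rm rot}$, put $a=ms^2$, so that $\mathbb E_\Pi A=aI_d$. Fact (F4) gives $\mathbb E\|w_j\|^4\le6d^2s^4$. For $i\ne j$, apply it to both terms in $4\langle w_i,w_j\rangle=\|w_i+w_j\|^2-\|w_i-w_j\|^2$. These terms have equal means, so $\mathbb E\langle w_i,w_j\rangle^2\le5ds^4$. Summing and using $m>d$ gives

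$$\mathbb E_\Pi\|A\|^2\le11da^2,\qquad\mathbb E_\Pi\|A_{11}\|^2\le\mathbb E_\Pi\|PA\|^2\le11ra^2.\tag{3}$$

The last step uses rotation invariance.

## B The Lower Bound

### B.1 The zero teacher

**Lemma B.1.** *For $\Pi\in\mathcal C_{\rm rot}$ and $\Theta=0$, we have $\mathbb E\|\mathbb E_\nu A\|^2\ge c\min\{da^2,dm\}$.*

*Proof.* Put $N=dm$, $a_0=\min\{a,\sqrt m\}$, and $\varepsilon=\sqrt{a_0/a}$. The prior density is nonincreasing along rays, so the law $\Pi'$ of $\varepsilon W$ satisfies $\Pi\ge\varepsilon^N\Pi'$. By Equation (3), $\mathbb E_{\Pi'}\|A\|^2\le11N$. Lemma A.2 gives an event $\mathcal G$ of probability at least $3/4$ on which $\int e^\ell d\Pi\ge\varepsilon^Ne^{-26N}$.

By (F3), the set $S=\{\operatorname{tr}A\le\delta^2da_0\}$ has prior mass at most $(C\delta\varepsilon)^N$. For a small universal $\delta$,

$$\mathbb E[\nu(S)\mathbf 1_{\mathcal G}]\le(Ce^{26}\delta)^N\le1/8.$$

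Hence $\nu(S)\le1/2$ with probability at least $1/2$. On that event $\operatorname{tr}\mathbb E_\nu A\ge\delta^2da_0/2$, so $\|\mathbb E_\nu A\|^2\ge\delta^4da_0^2/4$. ∎

### B.2 Proof of Proposition 3.2

Rescale so that $s=1$. We may assume the probability is positive, and write it as $e^{1-p}$ with $p\ge1$. Let $W_\parallel$ be the first $r$ rows of $W$.

**A convex set of comparable mass.** The set $\mathcal K=\{\|W_\parallel W_\parallel^\top\|\le L\sqrt r\,\xi\}$ is symmetric and convex, because it bounds a Schatten 4-norm. Equation (3) gives $\Pi(\mathcal K)\ge1/2$ when $\xi\ge5m$. Conditional on $\mathcal K$, the norm $\|W_\parallel\|$ has mean at most $2\sqrt{rm}$ and $L^p$ norm at least $\sqrt{r\xi}/(2e)$.

For large $C_L$, (F2) therefore provides a unit-norm matrix $v$ and a universal $c_1\in(0,1)$ with

$$\mathbb E\big[|\langle v,W_\parallel\rangle|^p\mid\mathcal K\big]\ge(2c_1\sqrt{r\xi})^p.$$

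On $\mathcal K$ we have $\|W_\parallel\|^2\le Lr\xi$. Thus $|\langle v,W_\parallel\rangle|\ge c_1\sqrt{r\xi}$ with conditional probability at least $(c_1/\sqrt L)^p$. By symmetry, the closed convex set

$$\mathcal H=\mathcal K\cap\{\langle v,W_\parallel\rangle\ge c_1\sqrt{r\xi}\}$$

has $\Pi(\mathcal H)\ge e^{-C_Lp}$.

**Its barycenter has many large singular values.** The barycenter $\bar W=\mathbb E[W\mid\mathcal H]$ lies in $\mathcal H$. The matrix $\bar W_\parallel\bar W_\parallel^\top$ thus has trace at least $c_1^2r\xi$ and norm at most $L\sqrt r\,\xi$. Let $k$ count its eigenvalues that are at least $c_1^2\xi/2$. Their sum lies between $c_1^2r\xi/2$ and $L\sqrt{kr}\,\xi$, so $c_Lr\le k\le r$.

Let $U\in\mathbb R^{m\times k}$ contain the corresponding right singular vectors of $\bar W_\parallel$. All $k$ singular values of $y=\bar WU$ are at least $b=c_1\sqrt{\xi/2}$.

**A volume bound.** The matrix $WU$ is log-concave in dimension $N=dk$, has identity covariance, and is invariant under left rotations. Write its density as $e^{-V}$, with $V$ convex and lower semicontinuous. Convexity gives

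$$\mathbb Ee^{(V(WU)-V(0))/2}\le\int e^{-V(z/2)}dz=2^N.$$

Jensen's inequality conditional on $\mathcal H$ now yields

$$V(y)-V(0)\le2\log\frac{2^N}{\Pi(\mathcal H)}\le C_L(N+p).$$

Every $z\in\mathbb R^{d\times k}$ with $\|z\|_{\rm op}\le b$ equals $Ty$ for a contraction $T$. A contraction is a convex combination of orthogonal matrices, so $V(z)\le V(y)$. Shrinking toward zero shows that $V\le V(0)+C_LN$ on the operator-norm ball of radius $b'=bN/(N+p)$.

A standard Gaussian $d\times k$ matrix has operator norm at most $4\sqrt d$ with probability at least $1/2$. Its density is at most one, so this ball has volume at least $(b'/(8\sqrt d))^N$. By (F3),

$$1\ge(2\pi e)^{-N/2}e^{-C_LN}\big(b'/(8\sqrt d)\big)^N.$$

Therefore $N+p\ge c_LN\sqrt{\xi/d}$. Since $m>d$, a sufficiently large threshold for $\xi/m$ absorbs $N+1$. This leaves $p-1\ge c_Lr\sqrt{d\xi}$. ∎

### B.3 Proof of Theorem 3.1(a)

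Let $\eta\in(0,1)$ be a small universal constant, fixed below. If $da^2>\eta\mathcal R$, Lemma B.1 and Equation (2) prove the claim at the zero teacher. Otherwise,

$$t\ge\eta^{-1/2}a,\qquad r\sqrt{dt}/s\ge\eta^{-1/4}\mathcal R.\tag{4}$$

Take $\Theta=tP$. Since $\langle A,\Theta\rangle\ge0$, Equation (3) gives $\mathbb E_\Pi\|A-\Theta\|^2\le12\mathcal R$. By Lemma A.2, the event $\mathcal G_1=\{\int e^\ell d\Pi\ge e^{-28\mathcal R}\}$ has probability at least $3/4$.

Let $\widehat A$ be the unconstrained least-squares estimator. Under $\mathbb P_A$, given the design, it has law $\mathcal N(A,\mathcal I^{-1})$. Put

$$\mathcal G_2=\{\|\mathcal I^{-1}\|_{\rm op}\le\kappa_0,\ \|\widehat A_{11}-tI_r\|\le\sqrt{8\kappa_0}\,r\}.$$

Lemma A.1 and Markov's inequality give $\mathbb P_\Theta(\mathcal G_2)\ge3/4$. Suppose $L\ge2+2\sqrt{8\kappa_0}$ and $\|A_{11}\|\ge L\sqrt r\,t$. As $t^2\ge r$, the event $\mathcal G_2$ forces $\|\widehat A_{11}\|\le\|A_{11}\|/2$. A one-dimensional Gaussian tail bound gives

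$$\mathbb P_A(\mathcal G_2)\le e^{-\|A_{11}\|^2/(8\kappa_0)}.$$

Set $S=\mathbb E_\nu[\operatorname{tr}A_{11};\ \operatorname{tr}A_{11}\ge rt/4]$. Split the prior integral at $\|A_{11}\|=L\sqrt r\,t$ and use $\operatorname{tr}A_{11}\le\sqrt r\|A_{11}\|$. The function $ze^{-z^2/(8\kappa_0)}$ decreases beyond this splitting point. For $\eta^{-1/2}\ge C_L$, Proposition 3.2 and Equation (4) give

$$\mathbb E[S\mathbf 1_{\mathcal G_1\cap\mathcal G_2}]\le Lrt\,e^{28\mathcal R}\Big(e^{-L^2\mathcal R/(8\kappa_0)}+e^{-c_L\eta^{-1/4}\mathcal R}\Big).$$

Choose $L$ large and then $\eta$ small, so that this is at most $rt/32$. With probability at least $3/8$ we then have $S\le rt/4$, and hence $\operatorname{tr}\mathbb E_\nu A_{11}\le rt/2$. On that event $\|\mathbb E_\nu A-\Theta\|^2\ge\mathcal R/4$. ∎

## C The Group-Lasso Upper Bound

By rotation invariance, assume $\Theta=\operatorname{diag}(\Theta_1,0_h)$ with $\Theta_1\succeq0$. Let $\Pi_k$ be the law of $k$ independent neurons with density proportional to $e^{-\lambda\|w\|}$. The prior is $\Pi_m$. Each neuron has a uniform direction and an independent Gamma length with shape $d$ and rate $\lambda$. In particular,

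$$\mathbb E\|w\|^j\le C(d/\lambda)^j\quad(1\le j\le8),\qquad a=m(d+1)/\lambda^2,\qquad da^2\le4\mathcal R.\tag{5}$$

Write $b_j$ for the last $h$ coordinates of $w_j$. The data are fixed until the end of Section C.4.

### C.1 Few neurons are large

**Lemma C.1.** *Let $\rho\ge128\sqrt t$ and $8r\le k\le m$. Let $E$ be an event determined by $A$ on which $\|\Delta\|^2<k\rho^4/4$. Then*
$$\nu(E)\le2\,\nu\big(E\cap\{\text{fewer than }k\text{ neurons have norm above }\rho\}\big).$$

*Proof.* For $i\ne j$, put $D_{ij}=\|w_i\|+\|w_j\|-\|[w_i\ w_j]\|_1$, and let $\psi_{ij}\in[0,\pi]$ be the angle between the two neurons. The identity

$$\|[w_i\ w_j]\|_1^2=\|w_i\|^2+\|w_j\|^2+2\|w_i\|\|w_j\|\sin\psi_{ij}$$

implies

$$D_{ij}\ge\tfrac14\min\{\|w_i\|,\|w_j\|\}\cos^2\psi_{ij}.\tag{6}$$

Multiplying $[w_i\ w_j]$ on the right by a plane rotation preserves $A$ and Lebesgue measure. Measure the rotation angle $\phi$ from a position where the columns are orthogonal, with lengths $\alpha,\beta$. Their total length $H(\phi)$ satisfies

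$$H(\phi)^2=\alpha^2+\beta^2+\sqrt{4\alpha^2\beta^2+(\alpha^2-\beta^2)^2\sin^22\phi}.$$

Along this orbit, $D_{ij}=H(\phi)-H(0)=:D(\phi)$, and the posterior density is proportional to $e^{-\lambda D(\phi)}$. By symmetry it suffices to consider $0\le\phi\le\pi/4$.

The function $H^2-H(0)^2$ is convex and nondecreasing in $\sin2\phi$, and it vanishes at zero. Also $H(0)\le H\le\sqrt2H(0)$ and $\sin(\phi/2)\le(\pi/8)\sin2\phi$. Hence

$$D(\phi/4)\le\frac\pi8\cdot\frac{1+\sqrt2}2\,D(\phi)\le\frac{D(\phi)}2.$$

It follows that $\int_0^{\pi/4}e^{-\lambda D/2}\le4\int_0^{\pi/4}e^{-\lambda D}$, and so $\mathbb E_\nu[e^{\lambda D_{ij}/2};E]\le4\nu(E)$. At least half of the mass of $E$ thus satisfies $\sum_{i\ne j}e^{\lambda D_{ij}/2}\le8m^2$.

Suppose such a configuration has $k$ neurons longer than $\rho$. By Jensen's inequality and Equation (6), the average of $\cos^2\psi_{ij}$ over their distinct pairs is at most

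$$\frac{16\log(4m/k)}{\lambda\rho}\le\frac{16\sqrt{m/r}}{128t^2}\le\frac1{8r}.$$

Let $J=\sum_jw_jw_j^\top/\|w_j\|^2$, summed over these $k$ neurons. Then $\|J\|^2\le k+k^2/(8r)\le k^2/(4r)$, so $\operatorname{tr}J_{11}\le k/2$. As $\operatorname{tr}J=k$, these neurons satisfy $\sum_j\|b_j\|^2\ge k\rho^2/2$. Consequently

$$\|\Delta\|^2\ge\|A_{22}\|^2\ge\sum_j\|b_j\|^4\ge k\rho^4/4,$$

a contradiction. ∎

### C.2 Moving the large neurons toward the teacher

**Lemma C.2.** *Let $k\ge r+1$, $x>0$, and $0<\varepsilon<1$. Let $B\succeq0$ be a $d\times d$ matrix and $Q=\operatorname{tr}B_{11}$. For any $\lambda>0$,*
$$\Pi_k\{\|A+B-\Theta\|^2\le x\}\le e^\Lambda\,\Pi_k\{\|A-\Theta\|^2\le40\varepsilon^2x\},$$
*where*
$$\Lambda=dk\log(e/\varepsilon)+\tfrac12dQ\sqrt{r/x}+\lambda\sqrt{kQ}+C\lambda k^{3/4}x^{1/4}.$$

*Proof.* Write the first $r$ rows of $W$ as $G^{1/2}O$, where $G\succ0$ and $O$ has orthonormal rows. Complete $O$ to an orthogonal matrix using rows $O_\perp$. Write the last $h$ rows of $W$ as $UO+VO_\perp$. Lebesgue measure becomes a constant times

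$$(\det G)^{(k-r-1)/2}\,dG\,dO\,dU\,dV$$

(Muirhead, 1982, Theorem 2.1.14). The blocks of $A+B-\Theta$ are

$$H:=G+B_{11}-\Theta_1,\qquad UG^{1/2}+B_{21},\qquad UU^\top+VV^\top+B_{22}.$$

**The map.** Fix $(G,O)$ over which the event on the left has a nonempty fiber, and choose a point $(U_0,V_0)$ in that fiber. With $\theta=\sqrt{x/r}$, keep $O$ and set

$$G'=\Theta_1+\varepsilon H,\qquad U'=\varepsilon(U-U_0)T,\qquad V'=\varepsilon V,$$

where $T=(G+\theta I)^{1/2}(G'+\theta I)^{-1/2}$. We have $G'\succeq\varepsilon G$, so $\|T\|_{\rm op}\le\varepsilon^{-1/2}$.

In the original fiber, $\|(U-U_0)G^{1/2}\|^2\le2x$ and $\|U\|^2\le\sqrt r\|UU^\top\|\le\sqrt{rx}$. Hence

$$\|U'G'^{1/2}\|^2\le\varepsilon^2\|(U-U_0)(G+\theta I)^{1/2}\|^2\le6\varepsilon^2x.$$

The triangle inequality in Schatten 4-norm gives $\|U'U'^\top\|\le4\varepsilon\sqrt x$. Also $\|V'V'^\top\|\le\varepsilon\sqrt x$. The image thus has squared distance at most $(1+12+25)\varepsilon^2x$ from $\Theta$.

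**Volume.** The map $G\mapsto G'$ is affine and injective. Its Jacobian and the determinant weight together contribute at least $\varepsilon^{rk/2}$. The fiber map has Jacobian $\varepsilon^{hk}(\det T)^h$. Since $G'-G=B_{11}-(1-\varepsilon)H$, concavity of $\log\det$ gives

$$-2\log\det T\le\operatorname{tr}[(G+\theta I)^{-1}(G'-G)]\le\frac{Q+\sqrt{rx}}\theta=\frac Q\theta+r.$$

The total volume factor is at least $(\varepsilon/e)^{dk}e^{-dQ/(2\theta)}$.

**Density.** Let $o_j$ be the columns of $O$. The inequality of Powers & Størmer (1970) gives

$$\|G^{1/2}-\Theta_1^{1/2}\|^2\le\|G-\Theta_1\|_1\le Q+\sqrt{rx}.$$

Moreover $\sum_j\|b_j\|^4\le x$. Hölder's inequality yields

$$\Big|\sum_j\|w_j\|-\sum_j\|\Theta_1^{1/2}o_j\|\Big|\le\sqrt{kQ}+2k^{3/4}x^{1/4}.$$

The image obeys the same bound with $Q=0$ and $40x$ in place of $x$, and it has the same $O$. The two log densities therefore differ by at most $\lambda\sqrt{kQ}+C\lambda k^{3/4}x^{1/4}$. Compare the fiber integrals and then integrate over $(G,O)$. ∎

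### C.3 Integrating one small neuron

**Lemma C.3.** *Let $M$ be symmetric, with $\operatorname{tr}M\ge0$ and $\|M\|_{\rm op}\le\tau:=\lambda/(4\rho)$. Under $\Pi_1$,*
$$\log\mathbb E[e^{w^\top Mw};\|w\|\le\rho]\le C\Big(\frac{d\operatorname{tr}M}{\lambda^2}+\frac{d^2\|M\|^2}{\lambda^4}+\frac{d^5\tau^4}{\lambda^8}\Big).$$

*Proof.* For $\omega$ uniform on the sphere, let $\Phi(y)=\log\mathbb Ee^{y\omega^\top M\omega}$. Convexity and $\Phi'(0)=\operatorname{tr}M/d$ give $0\le\Phi'\le\tau$ on $[0,\infty)$. For a standard Gaussian vector $g$, Jensen's inequality over its length gives $\Phi(y)\le\log\mathbb Ee^{yg^\top Mg/d}$. Use this when $y\le d/(4\tau)$, and use $\Phi(y)\le\tau y$ otherwise. For all $y\ge0$, we obtain

$$\Phi(y)\le\frac{y\operatorname{tr}M}d+\frac{2y^2\|M\|^2}{d^2}+\frac{64\tau^4y^4}{d^3}.$$

The function $f(z)=\Phi(\min\{z,\rho\}^2)$ is nondecreasing and $\lambda/2$-Lipschitz. The law of $\|w\|$ tilted by $e^f$ has a nonincreasing density relative to the law of $2\|w\|$, so it is stochastically smaller. Therefore

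$$\log\mathbb Ee^{f(\|w\|)}\le\frac{\mathbb E[fe^f]}{\mathbb Ee^f}\le\mathbb Ef(2\|w\|)\le\mathbb E\Phi(4\|w\|^2).$$

Equation (5) completes the proof. ∎

### C.4 Proof of Theorem 3.1(b)

For a large universal $K_0\ge128$, set

$$K=K_0\kappa,\qquad\varepsilon=\frac1{40\kappa},\qquad\rho=K\sqrt t,\qquad\tau=\frac\lambda{4\rho}=\frac t{4K}.$$

Let $x_0=2r\rho^4$ if $\tau\ge\kappa\sqrt d$, and let $x_0=2m\rho^4$ otherwise. In the second case, Equation (2) gives $m/r\le(t^2/d)^4\le(4K\kappa)^8$. In both cases,

$$2K^4\mathcal R\le x_0\le CK_0^{12}\kappa^{20}\mathcal R.\tag{7}$$

Fix $x\ge x_0$. Put $E_x=\{x/2<\|\Delta\|^2\le x\}$ and $k=\min\{m,\lceil5x/\rho^4\rceil\}$. Then $k\ge r+1$ and

$$dk\le kt^2\le6x/K^4.\tag{8}$$

If $k<m$, then $\tau\ge\kappa\sqrt d$ and Lemma C.1 applies to $E_x$. Write

$$B=\sum_{j>k}w_jw_j^\top,\qquad Q=\operatorname{tr}B_{11},\qquad p_*=\Pi_k\{\|A-\Theta\|^2\le40\varepsilon^2x\}>0.$$

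**Numerator.** Lemma C.1 and exchangeability give

$$\int_{E_x}e^\ell d\Pi_m\le2m^k\int_{E_x\cap\{\|w_j\|\le\rho\text{ for }j>k\}}e^\ell d\Pi_m.$$

This is trivial when $k=m$. On $E_x$, the matrix $\Delta-\operatorname{diag}(0,B_{22})$ has rank at most $2r+k\le3k$. Its norm is at most $\sqrt x$, because $0\preceq A_{22}-B_{22}\preceq A_{22}$. Thus

$$\ell\le-\frac x{4\kappa}+\kappa\sqrt{3dkx}+\langle Z_{22},B_{22}\rangle.$$

Apply Lemma C.2 with the last $m-k$ neurons fixed. When $k<m$, we have $x\ge rt^2$ and $d\le\tau t$, so

$$\tfrac12dQ\sqrt{r/x}+\lambda\sqrt{kQ}\le\tau Q+2Kkt^2.$$

Each remaining neuron therefore contributes $e^{w^\top Mw}$, where $M=\operatorname{diag}(\tau I_r,Z_{22})$. This matrix satisfies

$$\|M\|_{\rm op}\le\tau\le t,\qquad0\le\operatorname{tr}M\le2r\tau,\qquad\|M\|^2\le r\tau^2+\kappa^2d^2.$$

By Lemma C.3 and Equation (2), the logarithm of their joint integral is at most

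$$Cm\Big(\frac{dr}{t^2}+\frac{d^2r}{t^4}+\frac{\kappa^2d^4}{t^6}+\frac{d^5}{t^8}\Big)\le C\kappa^2\mathcal R.$$

When $k=m$, we have $B=0$ and this step is absent. The other positive terms in the exponent are

$$k\log m,\quad\kappa\sqrt{3dkx},\quad dk\log(e/\varepsilon),\quad2Kkt^2,\quad C(kt^2)^{3/4}x^{1/4}.$$

Since $\log m\le t^2$, Equation (8) bounds each by $C\kappa x/K^2$. Equation (7) gives the same bound for $\kappa^2\mathcal R$. Consequently

$$\int_{E_x}e^\ell d\Pi_m\le2p_*\exp\Big\{-\frac x{4\kappa}+\frac{C\kappa x}{K^2}\Big\}.\tag{9}$$

**Denominator.** Restrict the first $k$ neurons to the event defining $p_*$. Their error matrix has rank at most $2k$ and squared norm at most $x/(40\kappa^2)$. Hence

$$\ell\ge-\kappa\sqrt{2dkx}-\frac x{40\kappa}+\langle Z,B\rangle-\kappa\|B\|^2.$$

The prior mean of $B$ is $a'I_d$ with $0\le a'\le a$. Equations (3) and (5) give $|\mathbb E_{\Pi_m}\langle Z,B\rangle|\le2\kappa\sqrt{\mathcal R}$ and $\mathbb E_{\Pi_m}\|B\|^2\le44\mathcal R$. Jensen's inequality over $B$ yields

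$$\int e^\ell d\Pi_m\ge p_*\exp\Big\{-\frac x{40\kappa}-\frac{C\kappa x}{K^2}\Big\}.\tag{10}$$

**Conclusion.** The teacher's eigenvalues enter Equations (9) and (10) only through $p_*$, which cancels. The constants there do not depend on $K_0$. Choosing $K_0$ large gives $\nu(E_x)\le2e^{-x/(8\kappa)}$. Summing over $x=2^jx_0$, $j\ge1$, we obtain

$$\mathbb E_\nu\|\Delta\|^2\le x_0+C\kappa\le C\kappa^{20}\mathcal R.$$

Average over the data using Lemma A.1. ∎

### C.5 Proof of Proposition 4.2

The posterior law of $A$ is the one obtained from $\Pi_k$ with $k=r+1$ and $\lambda=d^{3/4}$. Use the two bounds on $\ell$ from Section C.4 and Lemma C.2, all with $B=0$ and $\varepsilon=1/(40\kappa)$. They give

$$\nu(E_x)\le\exp\Big\{-\frac x{5\kappa}+C\kappa\sqrt{dkx}+dk\log(40e\kappa)+C(dk)^{3/4}x^{1/4}\Big\}.$$

For $x\ge C\kappa^4dk$, this is at most $e^{-x/(8\kappa)}$. Dyadic summation and Lemma A.1 finish the proof. ∎

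## D Proof of Proposition 4.1

By scaling, take $\sigma=1$. Put $l=m-r$, and let $Z_\perp$ be standard Gaussian on the symmetric $h\times h$ matrices in Frobenius coordinates. Let $\mu$ be the mean of the density proportional to

$$(\det M)^{(m-d-1)/2}e^{-\|M-Z_\perp+uI\|^2/2},\qquad M\succ0.$$

Theorem 3.1 and Corollary 3.2 of Anonymous (2026) state that

$$F(u)=q+ru^2+\mathbb E\|\mu\|^2,\qquad\mathbb E\|\mu\|^2=hl/2-u\,\mathbb E\operatorname{tr}\mu.$$

Rotation invariance gives $\mathbb E\mu=zI_h$ with $z\ge0$. Let $x>0$ solve $x(x+u)=l/2$. Jensen's inequality gives $hz^2\le hl/2-uhz$, so $z\le x$. Substituting back yields $\mathbb E\|\mu\|^2\ge hx^2$.

The derivative of $\mu$ with respect to $Z_\perp$ is the covariance of the displayed density. That density is a standard Gaussian density times a log-concave function, so the Brascamp–Lieb variance inequality bounds its covariance by the identity. The Gaussian Poincaré inequality then gives $\mathbb E\|\mu\|^2\le hx^2+h(h+1)/2$.

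Finally,

$$ru^2+hx^2=\frac{rl^2}{4x^2}+dx^2-rl\ge l(\sqrt{rd}-r).$$

Equality holds at $x^2=(l/2)\sqrt{r/d}$, which corresponds to $u>0$. Since $q+h(h+1)/2=d(d+1)/2$, both bounds follow. ∎

## E Proof of Theorem 5.1

Let $\Pi^0\propto e^{-\|A\|^2/(8\kappa_0)}\Pi$. The function $\|WW^\top\|^2$ is convex, so $\Pi^0\in\mathcal C$. Let $a$ now be the largest eigenvalue of $\mathbb E_{\Pi^0}A$, with unit eigenvector $v$. Under $\Pi^0$, the vector $Y=W^\top v$ is even and log-concave with covariance $(a/m)I_m$, and $\|Y\|^2=v^\top Av$.

Fact (F1) gives $\mathbb E_{\Pi^0}\|A\|^2\le\mathbb E_{\Pi^0}\|W\|^4\le Cd^2a^2$. On each ray, the radial density is $z^{dm-1}e^{-bz^4}$ times a nonincreasing function, where $bz^4=\|A\|^2/(8\kappa_0)$. The conditional mean of $bz^4$ is therefore at most $dm/4$. Hence

$$a^2\le\mathbb E_{\Pi^0}\|A\|^2\le2\kappa_0dm.\tag{11}$$

Suppose $\|\Theta\|\le m^{1/4}$ and $\kappa\le\kappa_0$. Then $\|Z\|\le\kappa_0d$, and the function $g=\ell+\|A\|^2/(8\kappa_0)$ satisfies

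$$-C_d(\sqrt m+\|A\|^2)\le g\le C_d\sqrt m.$$

Since $\nu\propto e^g\,\Pi^0$, Jensen's inequality for the normalizer gives

$$d\nu/d\Pi^0\le e^p,\qquad p=C_d(\sqrt m+a^2)\ge1.\tag{12}$$

First take $\Theta=0$. Equation (11) gives $p\le C_dm$. By (F3) and Equation (12),

$$\nu\{\|Y\|^2\le\delta^2a\}\le e^{C_dm}(C\delta)^m\le1/2$$

for a small $\delta$ depending only on $d$. This holds with probability at least $7/8$, so the expected mean risk is at least $c_da^2$. That proves the theorem if $a\ge\eta_dm^{1/4}$, where $\eta_d\in(0,1)$ is chosen next.

Otherwise $p\le C_d\sqrt m$. Take $\Theta=m^{1/4}vv^\top$. Hölder's inequality, Equation (12), (F1), and (F2) give

$$v^\top(\mathbb E_\nu A)v\le e\,(\mathbb E_{\Pi^0}\|Y\|^{2p})^{1/p}\le C\Big(a+\frac{p^2a}m\Big)\le C_da.$$

Choose $\eta_d$ so that the right side is at most $m^{1/4}/2$. Then $\|\mathbb E_\nu A-\Theta\|^2\ge\sqrt m/4$ with probability at least $7/8$. ∎
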